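\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Assumption}[theorem]{Assumption}
\newcommand{\dproof}{\noindent Proof.\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbf R}
\newcommand{\one}{\mathbf 1}
\newcommand{\n}{\mathbf n}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\smallskip\noindent\textbf{\textit{#1}}}

\begin{document}

\title{A Weyl-type law for the cost of bounded effort\\ in the harvesting of mean-field SPDEs with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

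\begin{abstract}
We determine how close admissible controls can come to the value of the logarithmic harvesting problem of Dumitrescu, {\O}ksendal and Sulem. We work with full information, in a smooth strictly star-shaped domain $D\subset\R^d$ with absorbing boundary, with regular nonnegative data and noise coefficients independent of time and position. We prove that restricting the harvesting rate to $[0,K]$ lowers the value by
$$(C_*+o(1))\,T\,|\partial D|\,K^{-1/2},\qquad K\to\infty,$$
where $T$ is the horizon and $C_*=0.9768\ldots$ is an explicit universal constant. The leading term does not depend on the initial population, the terminal price, the mean-field interaction or the noise. Under a constraint $\E\int u^q\le B$ with $q>1$, the loss has exact order $B^{-1/(2q-1)}$.
\end{abstract}

\section{Introduction}

\subsection{A motivating example}

Dumitrescu, {\O}ksendal and Sulem \cite{DOS} motivate their maximum principles by the following problem. Fish in a lake $D$ are harvested at a rate $u(t,x)\ge0$, and their density obeys
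\begin{align}\label{state}
dY&=\Big(\tfrac12\Delta Y+b\,\E[Y]-uY\Big)dt+\sigma Y\,dW_t+Y(t-)\int_{\R^*}\theta(e)\tilde N(dt,de),\\
Y(0,\cdot)&=y_0,\qquad Y=0\ \text{ on }(0,T)\times\partial D.\nonumber
\end{align}
The example in \cite{DOS} leaves the Dirichlet value unspecified, and we take it to be zero. The aim is to maximize
\begin{equation}\label{J}
J(u)=\E\left[\int_0^T\!\!\int_D\log(uY)\,dx\,dt+\int_D\alpha(x)Y(T,x)\,dx\right].
\end{equation}
Theorem 2.4 of \cite{DOS} gives a formula that an optimal square integrable rate would have to satisfy. We ask how well such rates can actually perform. Put
$$V=\sup_uJ(u),\qquad V_K=\sup_{u\le K}J(u),\qquad V_{q,B}=\sup\Big\{J(u):\ \E\int_0^T\!\!\int_Du^q\le B\Big\}.$$

A heuristic calculation indicates the answer. Near a straight shore, suppose that the catch $uY$ equals $1$ and that no fish escape. At distance $x$ from the shore the density is then $x^2$, so the rate is $x^{-2}$. If the rate is capped at $1$, the density should become the solution of $\frac12U''=\min(1,U)$, $U(0)=0$, which stays within bounded distance of $x^2$. Let $s_*>0$ solve $s_*\tanh s_*=1$, and put $x_*=s_*/\sqrt2<1$. This solution is
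$$U(x)=\frac{\sinh(\sqrt2x)}{\sinh s_*}\quad(x\le x_*),\qquad U(x)=x^2+1-x_*^2\quad(x\ge x_*).$$
It satisfies $0\le U-x^2\le1$. Integration of the equation and integration by parts give, respectively,
\begin{equation}\label{U}
\int_0^{x_*}(1-U)=\tfrac12U'(0),\qquad
C_*:=-\int_0^{x_*}\log U=\frac1{\sqrt2}\int_0^{s_*}s\coth s\,ds=0.9768\ldots
\end{equation}
Thus $C_*$ is the utility lost per unit of time and of shore. A cap $K$ rescales lengths by $K^{-1/2}$.

We prove that this calculation gives the entire leading loss in the stochastic problem. Under Assumption \ref{As} below (a smooth strictly star-shaped lake, regular nonnegative data, homogeneous noise) and with full information, we obtain:
\begin{itemize}
\item[(i)] $\sqrt K\,(V-V_K)\to C_*T|\partial D|$ as $K\to\infty$ (Theorem \ref{weyl});
\item[(ii)] for $q>1$ and large $B$, $V-V_{q,B}$ lies between two positive multiples of $B^{-1/(2q-1)}$ (Theorem \ref{budget}).
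\end{itemize}
As in Weyl's law for eigenvalues, the limit in (i) is a universal constant times a geometric quantity. In particular, the interior of the lake contributes nothing at this order. The lower bound behind (ii) also shows that, in our setting, the necessary condition of \cite{DOS} cannot be upgraded to an existence theorem.

Maximum principles for mean-field SPDEs are also proved in \cite{TM,SS}, and a related harvesting model is treated in \cite{AHMO}. Deterministic harvesting with a lethal boundary is studied in \cite{Neu}. With costs of linear growth and Neumann conditions, optimal efforts are found among measures \cite{BCS,CG}. For a one-dimensional diffusion, \cite{EMS} studies the convergence of the optimal threshold as a harvesting quota is removed. Our relaxed problem resembles the spatial AK model \cite{CFG}, where the explicit candidate optimum can violate positivity \cite{Ric}. We know of no earlier rate of convergence for \eqref{state}--\eqref{J}, even without noise. The proofs adapt three classical ideas: Pohozaev's use of dilations, Picone's identity, and the Fatou--Littlewood theory of boundary limits of superharmonic functions (see \cite{Doob}).

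Section 2 introduces a relaxed problem and shows that its marginal price has a positive boundary trace. Section 3 contains the lower bounds, and Section 4 the matching constructions. Standard facts are collected in the appendix.

\section{The harvesting problem and its relaxation}

\subsection{Framework and formulation of the control problem}

Let $W$ be a real Brownian motion and $N$ an independent Poisson random measure with compensator $\nu(de)dt$. Let $(\mathcal F_t)$ be the augmented filtration they generate. Put $Q=(0,T)\times D$ and $\Sigma=(0,T)\times\partial D$, so that $|\Sigma|=T|\partial D|$. For $d=1$ we have $|\partial D|=2$.

\begin{Assumption}\label{As}\ \par
\begin{itemize}
\item[\bf(A1)] $D$ is a bounded domain with smooth boundary, and its inner unit normal satisfies $z\cdot\n(z)<0$ for all $z\in\partial D$.
\item[\bf(A2)] $b(t,x)$ is Lipschitz on $\bar Q$, and either $b\equiv0$ or $\min b>0$. The functions $\alpha\ge0$ and $y_0$ belong to $C^2(\bar D)$, and $y_0$ lies between two positive multiples of ${\rm dist}(\cdot,\partial D)$.
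\item[\bf(A3)] $\sigma$ is a constant, and $\theta(e)$ is bounded, with $\inf\theta>-1$ and $\int\theta^2d\nu<\infty$.
\end{itemize}
\end{Assumption}

This assumption is in force throughout. After translation, (A1) covers every bounded interval and every smooth bounded convex domain. We use the following notation.
\begin{itemize}
\item $C$ and $\kappa$ are positive constants depending only on the data, and may change from line to line.
\item $\rho$ is smooth on $\bar D$, positive in $D$, and equal to the distance to $\partial D$ on a collar $\{\rho<r_0\}$. There $x=z+r\n(z)$ and $dx=j\,dz\,dr$, with $j$ smooth and $j=1+O(r)$.
\item For a random field $F$ on $Q$, $F_r(t,z)=F(t,z+r\n(z))$. For a random field on $\Sigma$, $\av{F}=|\Sigma|^{-1}\E\int_\Sigma F$.
\item $L=\partial_t-\frac12\Delta$, and $P_t$ is the Dirichlet semigroup of $\frac12\Delta$. The solution of $(L+k)w=f$ with zero initial and boundary data is $G_kf$, and $G=G_0$.
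\item $\varphi(y)=y-1-\log y$ and $\varphi_-(y)=\varphi(y\wedge1)$. The map $s\mapsto\varphi_-(e^s)$ is convex, nonincreasing and $1$-Lipschitz.
\item $\Phi_\eta(y)=y^2/(2\eta)$ for $0\le y\le\eta$, and $\Phi_\eta(y)=y-\eta/2$ for $y\ge\eta$.
\end{itemize}

Let $M$ be the stochastic exponential of $\sigma W_t+\int_0^t\!\int\theta\,d\tilde N$. It is a positive martingale, and $\log M$ is a L\'evy process with bounded jumps. Hence $\sup_{t\le T}M_t$ and $\Gamma:=\sup_{t\le T}M_t^{-1}$ have all moments. In time integrals we identify $M_t$ with $M_{t-}$. The substitution $Y=MZ$ turns \eqref{state} into
\begin{equation}\label{Z}
LZ=-h+b\,\E[MZ]/M,\qquad Z(0)=y_0,\qquad Z|_\Sigma=0,
\end{equation}
with $h=uZ$. Put $\cB w=G(b\,\E[Mw]/M)$ and $\cT=\sum_{i\ge0}\cB^i$. For predictable $f$ we have $\E[MGf]=G\E[Mf]$. So $\cT$ is a convergent Volterra series for the norm $\sup_t\E[M_t\|w(t)\|_{L^1}]$. It is a positive operator, and $\cT w\ge w$ for $w\ge0$. For any predictable $h\ge0$ with $\E\int_QMh<\infty$, the mild solution of \eqref{Z} is
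\begin{equation}\label{Zh}
Z^h=\cT(Py_0-Gh).
\end{equation}

For a bounded predictable rate $u\ge0$, the same iteration with $G_u$ gives a unique state $Z$, nonincreasing in $u$. By (F1) and (F2) of the appendix it is pathwise a strong solution, and
\begin{equation}\label{bounds}
\kappa_u\rho\le Z\le Z^0\le C\Gamma\rho,\qquad \E[MZ^0]\le C\rho,\qquad|\nabla Z|\le C_u\Gamma.
\end{equation}

We admit all predictable $u\ge0$ with $\E\int_Qu<\infty$, and define $Y^u$ as the decreasing limit of $Y^{u\wedge n}$. By comparison, any nonnegative mild solution with integrable catch lies below this limit. By Fatou's lemma and the bound in Lemma \ref{relax}, $J(u)\in[-\infty,\infty)$. Moreover,
\begin{equation}\label{trunc}
J(u\wedge n)\ge J(u)-\E\int_Q\log^+(u/n),
\end{equation}
so $V$ is also the supremum over bounded rates.

\subsection{A concave relaxation}

Let $\cC$ be the convex set of predictable $h\ge0$ with $\E\int_QMh<\infty$ and $Z^h\ge0$. By \eqref{Zh}, such an $h$ has $Z^h\ge0$ whenever $Gh\le Py_0$. Define
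$$A(h)=\E\int_D\alpha M_TZ^h(T),\qquad I(h)=\E\int_Q\log(Mh)+A(h).$$

\begin{lemma}\label{relax}
The integrals $\E\int_QMh$ are bounded on $\cC$, and $I$ has a finite maximum at some $h^*\in\cC$. Put $Z^*=Z^{h^*}$, $p=1/h^*$ and $\Lambda(h)=\E\int_Qph+A(h)$. For all $h\in\cC$,
\begin{equation}\label{VI}
\Lambda(h)\le\Lambda(h^*),\qquad I(h^*)-I(h)=\E\int_Q\varphi(ph)+\Lambda(h^*)-\Lambda(h).
\end{equation}
\end{lemma}

\dproof
For $h\in\cC$ we have $Gh\le\cT Gh\le Z^0$, and hence $w:=G\E[Mh]\le C\rho$. Take cutoffs $0\le\chi\le1$ with compact support in $D$, equal to $1$ on $\{\rho>\eta\}$, with $|\Delta\chi|\le C\eta^{-2}$. Then
$$\int_Q\chi\,\E[Mh]=\int_D\chi w(T)-\tfrac12\int_Qw\Delta\chi\le C.$$
Letting $\eta\to0$ proves the first assertion. Small positive constants belong to $\cC$, so $\sup I$ is finite.

By Koml\'os' theorem \cite{Kom}, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere. By concavity we therefore have a maximizing sequence converging almost everywhere to some $h^*$. Fatou's lemma for the positive operator $\cT G$ gives $h^*\in\cC$ and upper semicontinuity of $A$. The functions $\log^+(Mh)$ are uniformly integrable, so $h^*$ is a maximizer.

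Differentiating $I(h^*+s(h-h^*))$ at $s=0+$, by monotone convergence, gives the inequality in \eqref{VI}. The identity follows from the definition of $\varphi$.
\fproof

We call $p$ the price. The next lemma converts $h^*$ into a bounded rate. The fish that $h^*$ would catch are marked instead, and marked fish are caught at a rate $k(x)$.

\begin{lemma}\label{delay}
Let $k:D\to(0,\infty)$ be measurable, bounded and bounded away from zero. Let $\psi$ be Lipschitz with $0<\psi\le\rho$ in $D$, and let $0<\eta<\frac12$. Let $R$ solve
$$(L+k)R=(1-\eta)h^*,\qquad R(0)=\eta y_0,\qquad R|_\Sigma=0.$$
Then $h^1=kR$ belongs to $\cC$, it is generated by a rate $u\le k$, and
\begin{equation}\label{picone}
I(h^*)-I(h^1)\le C\eta+C\int_D\Big(\varphi(k\psi^2)+|\nabla\psi|^2+\psi^2\log\frac1\eta\Big).
\end{equation}
In particular $V=I(h^*)$.
\end{lemma}

\dproof
Since $Gh^1=(1-\eta)Gh^*+\eta Py_0-R$, we have $Z^{h^1}=(1-\eta)Z^*+\cT R\ge R$. Thus $u=h^1/Z^{h^1}\le k$ and $A(h^1)\ge(1-\eta)A(h^*)$.

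Replace the source of $R$ by $f=((1-\eta)h^*)\wedge n$, and call the solution $R_n$. It is a strong solution, bounded below by a positive multiple of $\rho$, and $R_n\le R\le2Z^0$. The inequality $\log y\le\mu y-1-\log\mu$ with $\mu=k\psi^2$ gives
$$\log\frac f{kR}\le\log\frac f{kR_n}\le\varphi(k\psi^2)+\psi^2\frac{LR_n}{R_n}.$$
Integration by parts (Picone's identity) yields
$$-\int_D\psi^2\frac{\Delta R_n}{R_n}=\int_D\big(2\psi\nabla\psi\cdot\nabla\log R_n-\psi^2|\nabla\log R_n|^2\big)\le\int_D|\nabla\psi|^2.$$
Also $\int_0^T\partial_t\log R_n\,dt\le\log(C\Gamma/\eta)$. Take expectations and let $n\to\infty$ to obtain \eqref{picone}. Its right side tends to zero with $\eps$ for $\psi=\rho\wedge\eps$, $k=\eps^{-2}$, $\eta=\eps^2$. With \eqref{trunc} this gives $V=I(h^*)$.
\fproof

\subsection{The price on the boundary}

The adjoint process of \cite{DOS} vanishes on the boundary. We show that $p$ does not. The following lemma is the only place where star-shapedness is used.

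\begin{lemma}\label{poh}
For small $\eps$, $\ \E\int_{Q\cap\{\rho<\eps\}}(p+|\log p|)\le C\eps$.
\end{lemma}

\dproof
Put $\lambda=1-\eps$, $Q_\lambda=(0,\lambda^2T)\times\lambda D$ and $S=Q\setminus Q_\lambda$. By (A1),
$$\{\rho<\kappa\eps\}\subset S\subset\{\rho<C\eps\}\cup\{t\ge\lambda^2T\}.$$
By (F2), a small fixed multiple of $\eps^{-1}(\one_{\rho<C\eps}+\rho\one_{t\ge\lambda^2T})$ satisfies $Gh\le Py_0$. Hence \eqref{VI} gives
$$\E\int_{\rho<C\eps}p+\E\int_{t\ge\lambda^2T}\rho p\le C\eps.$$
Since $\log^+p\le\rho p+\log^+(1/\rho)$, we get $\E\int_S\log^+p\le C\eps$. It remains to prove
\begin{equation}\label{goal}
\E\int_S\log(Mh^*)\le C\eps.
\end{equation}

\step{I. Contraction of a nearly optimal policy.}
Choose a bounded $u$ with $J(u)\ge V-\eps$. Let $Z$ be its state, $h=uZ$ and $m=\E[MZ]$. Take an independent copy $(W',N')$ of the noise, with exponential $M'$, and let $\E'$ integrate over this copy only. Put $W^\sharp_s=W_{\lambda^2s}+W'_{(1-\lambda^2)s}$ and define $N^\sharp$ in the same way. This pair has the law of $(W,N)$, and its exponential is $M^\sharp_s=M_{\lambda^2s}M'_{(1-\lambda^2)s}$.

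Let $Z^\sharp,h^\sharp$ be the functionals $Z,h$ evaluated on this pair. For $(t,x)\in Q_\lambda$ and $s=t/\lambda^2$, define the predictable fields
$$Z_\lambda(t,x)=\E'\big[M'_{(1-\lambda^2)T}Z^\sharp(s,x/\lambda)\big],\qquad
h_\lambda(t,x)=\lambda^{-2}\E'\big[M'_{(1-\lambda^2)T}h^\sharp(s,x/\lambda)\big].$$
The martingale property of $M'$ gives
$$LZ_\lambda=-h_\lambda+\lambda^{-2}(bm)(s,x/\lambda)/M_t,\qquad\E[M_tZ_\lambda(t,x)]=m(s,x/\lambda),$$
and $M_th_\lambda=\lambda^{-2}\E'[M^\sharp_sh^\sharp(s,x/\lambda)]$. By Jensen's inequality,
\begin{equation}\label{jensen}
\E\int_{Q_\lambda}\log(Mh_\lambda)\ge\lambda^{d+2}\,\E\int_Q\log(Mh)\ge\E\int_Q\log(Mh)-C\eps.
\end{equation}

\step{II. Feasibility in $D$.}
Extend both fields by zero outside $\lambda D$. After time $\lambda^2T$, let $h_\lambda=0$ and let $Z_\lambda$ evolve by the semigroup $P$. The extension by zero adds a nonnegative measure to $\Delta Z_\lambda$, because $Z_\lambda\ge0$. On $Q_\lambda$ we have
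$$\lambda^{-2}b(s,x/\lambda)\le(1+C\eps)b(t,x),\quad m(s,x/\lambda)\le CP_ty_0(x),\quad y_0(x/\lambda)\le(1+C\eps)y_0(x).$$
The second bound uses $\rho\ge\kappa\eps$ on $\lambda D$. The third follows from $x\cdot\nabla y_0\le Cy_0$, whose left side is negative near $\partial D$.

Let $\gamma$ be a large fixed multiple of $\eps$, and put $h'=(1-2\gamma)h_\lambda$ and $w=(1-2\gamma)Z_\lambda+\gamma Py_0$. The three bounds give
$$Lw\le-h'+b\,\E[Mw]/M,\qquad w(0)\le y_0.$$
Thus $w-\cB w\le Py_0-Gh'$. Applying $\cT$, we get $Z^{h'}\ge w\ge0$, so $h'\in\cC$. With $\delta=(1-\lambda^2)T$, (F2) and a change of variables give
\begin{equation}\label{terminal}
A(h')\ge(1-2\gamma)\int_{\lambda D}P_\delta\alpha(x)\,m(T,x/\lambda)\,dx\ge A(h)-C\eps.
\end{equation}

Finally, insert $ph'\ge1+\log(h'/h^*)$ on $Q_\lambda$ into $\Lambda(h')\le\Lambda(h^*)=|Q|+A(h^*)$. By \eqref{jensen} and \eqref{terminal},
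$$J(u)-C\eps\le|S|+V-\E\int_S\log(Mh^*).$$
This proves \eqref{goal}.
\fproof

\begin{lemma}\label{trace}
Put $v=p/(1+p)$. For every constant $k>0$, almost everywhere on $\Omega\times Q$,
\begin{equation}\label{super}
v(t,x)\ge\E\left[\int_0^{T-t}ke^{-ks}P_sv(t+s,\cdot)(x)\,ds\ \Big|\ \mathcal F_t\right].
\end{equation}
There is a predictable field $p_0:\Omega\times\Sigma\to(0,\infty)$ with $\av{|\log p_0|}<\infty$ such that, with $v_0=p_0/(1+p_0)$,
\begin{equation}\label{conv}
\int_0^\eps\av{|v_r-v_0|+\log^+(p_r/p_0)}\,dr=o(\eps).
\end{equation}
\end{lemma}

\dproof
For predictable $0\le f\le h^*$, put $h=h^*-f+kG_kf$. Then $Gh=Gh^*-G_kf\le Gh^*$, so $h\in\cC$ and $A(h)\ge A(h^*)$. By \eqref{VI}, $\E\int_Qp\,kG_kf\le\E\int_Qpf$. Since $h^*>0$, this is \eqref{super} with $p$ in place of $v$. Jensen's inequality for a sub-probability kernel gives it for $v$.

Let $\zeta\ge0$ be predictable, with zero initial and boundary values and with $L\zeta$ bounded. Then $k(\zeta-kG_k\zeta)=kG_kL\zeta\to L\zeta$ in $L^1$ as $k\to\infty$. So \eqref{super} implies $\E\int_QvL\zeta\ge0$.

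Apply this to $\zeta=\chi(\rho)w$, where $\chi(r)=\Phi_\eta(r)/r$, $w=Gf$, and $f\ge0$ is bounded and predictable. We have
$$L\zeta=\chi f-\frac{\one_{\rho<\eta}}{2\eta}\frac w\rho-\chi'(\rho)\Big[\nabla\rho\cdot\nabla w-|\nabla\rho|^2\frac w\rho+\frac12w\Delta\rho\Big].$$
By (F1), the bracket is bounded and tends to zero uniformly at $\partial D$. The measure $\chi'(r)dr$ is positive, has mass at most $1$, and concentrates at $0$ as $\eta\to0$. So the last term tends to zero in $L^1$. Let $v_0$ be any weak limit point in $L^2(\Omega\times\Sigma)$ of $\bar v_\eta=\eta^{-1}\int_0^\eta v_r\,dr$. It is predictable, and with the Poisson operator $\Pi$ of (F3) we obtain
$$\E\int_Qvf\ge\tfrac12\E\int_\Sigma v_0\,\partial_\n Gf=\E\int_Qf\,\Pi v_0.$$

Extend $v_0$ constantly along normals and take $f=\eps^{-1}\one_{\{\rho<\eps,\ v<v_0\}}$. By (F3),
$$\eps^{-1}\int_0^\eps\av{(v_0-v_r)^+}\,dr\to0.$$
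Every other weak limit point therefore dominates $v_0$. By symmetry the limit point is unique. In particular $\av{\bar v_\eps}\to\av{v_0}$, and so $\eps^{-1}\int_0^\eps\av{|v_r-v_0|}dr\to0$.

Put $p_0=v_0/(1-v_0)\in[0,\infty]$. Lemma \ref{poh} and Fatou's lemma give $\av{|\log p_0|}<\infty$. On $\Omega\times\Sigma\times(0,1)$, the functions $\log^+(p_{\eps x}/p_0)$ tend to zero in measure. They are uniformly integrable, because $p_{\eps x}$ is bounded in $L^1$. This proves \eqref{conv}.
\fproof

\section{Lower bounds for bounded and integrable rates}

\subsection{Reduction to one variable}

We first show that fish which reach the shore cost at least $p_0$ per unit.

\begin{lemma}\label{flux}
If $u$ is bounded, with state $Z$, and $h=uZ$, then
$$\Lambda(h^*)-\Lambda(h)\ge\tfrac12\E\int_\Sigma p_0\,\partial_\n Z.$$
\end{lemma}

\dproof
Put $h_\eta=\Phi_\eta'(Z)h+\frac12\Phi_\eta''(Z)|\nabla Z|^2$ and $e_\eta=Z-\Phi_\eta(Z)\in[0,\eta]$. The chain rule gives $L\Phi_\eta(Z)\le-h_\eta+b\,\E[MZ]/M$. Hence $Py_0-Gh_\eta\ge Z-\cB Z-e_\eta$. Since $\E[M\cT e_\eta]\le C\eta$,
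$$Z^{h_\eta}\ge Z-\cT e_\eta=\Phi_\eta(Z)-\cB\cT e_\eta\ge-C\eta\,G(1/M).$$

Fix $\gamma\in(0,1)$ and $n\ge1$, and let $\tau=\inf\{t:M_t<1/n\}\wedge T$. The field $h'=(1-\gamma)h_\eta\one_{t\le\tau}$ satisfies
$$Z^{h'}\ge\gamma Z^0+(1-\gamma)Z^{h_\eta}\ge\gamma\kappa\rho-C\eta\,G(1/M).$$
For small $\eta$ it follows that $Z^{h'}\ge0$ up to time $\tau$, and that $\E[MZ^{h'}]\ge0$ on all of $Q$. After $\tau$ we then have $LZ^{h'}\ge0$. Thus $h'\in\cC$. Also $A(h')\ge(1-\gamma)A(h)-C\eta$.

Let $a=\partial_\n Z>0$. Substitute $r=\eta x$ in the term containing $\Phi_\eta''$. Lemma \ref{trace} and Fatou's lemma give
$$\liminf_{\eta\to0}\E\int_Qph'\ge(1-\gamma)\,\E\left[\int_Q\one_{t\le\tau}\,ph+\int_\Sigma\one_{t\le\tau}\,p_0\int_0^{1/a}\frac{a^2}2\,dx\right].$$
Use $\Lambda(h')\le\Lambda(h^*)$, and then let $n\to\infty$ and $\gamma\to0$.
\fproof

The next lemma replaces the random state by its geometric mean on surfaces parallel to the shore.

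\begin{lemma}\label{oneD}
Let $u$ be bounded, with $J(u)>-\infty$. Put $\bar u(r)=\av{u_r}$ and $g(r)=\exp\av{\log(p_0Z_r\sqrt j)}$. Then $g\in C^1[0,r_0)$, $g(0)=0$, $g'(0)>0$, and in the sense of distributions
\begin{equation}\label{ode}
g''\le(2\bar u+C)g.
\end{equation}
For small $\eps$,
\begin{equation}\label{reduce}
(1+C\eps)\frac{V-J(u)}{|\Sigma|}\ge\frac12g'(0)+\int_0^\eps\varphi_-(\bar ug)\,dr-o(\eps).
\end{equation}
Neither $C$ nor the term $o(\eps)$ depends on $u$.
\end{lemma}

\dproof
Let $X=\log(Z\sqrt j)$ and $\ell=\log g$. By \eqref{bounds} and dominated convergence, $\ell'=\av{\partial_rX}$. As $r\to0$, we have $r\ell'(r)\to1$ and $g(r)/r\to\exp\av{\log(p_0\partial_\n Z)}$. This gives the first assertions.

Since the mean-field source is nonnegative,
$$\Delta\log Z+|\nabla\log Z|^2\le2u+2\partial_t\log Z.$$
Multiply by $w(r)/j$, where $0\le w\in C_c^\infty(0,r_0)$, and integrate over $\Omega\times Q$. The time derivative is controlled by $\log(Z(T)/y_0)\le\log(C\Gamma)$. After integration by parts,
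$$\int\Big(-w'\av{\partial_r\log Z}+w\av{\nabla\log j\cdot\nabla\log Z+|\nabla\log Z|^2}\Big)dr\le\int w\,(2\bar u+C)\,dr.$$
Completing the square and using the smoothness of $j$, we obtain $\ell''+\av{|\nabla X|^2}\le2\bar u+C$. As $\av{|\nabla X|^2}\ge(\ell')^2$, this proves \eqref{ode}.

By \eqref{VI} and Lemma \ref{flux}, the left side of \eqref{reduce} is at least
$$\tfrac12\av{p_0\partial_\n Z}+\int_0^\eps\av{\varphi_-(p_ru_rZ_r)}\,dr.$$
Jensen's inequality gives $\av{p_0\partial_\n Z}\ge g'(0)$ and $\av{\log u_r}\le\log\bar u$. The properties of $s\mapsto\varphi_-(e^s)$ then give
$$\av{\varphi_-(p_ru_rZ_r)}\ge\varphi_-(\bar ug)-\av{\log^+(p_r/p_0)}-Cr.$$
Now apply \eqref{conv}.
\fproof

\subsection{The lower bounds}

\begin{theorem}[Lower bounds for the loss]\label{lower}
Let Assumption \ref{As} hold.
\begin{itemize}
\item[(i)] $\liminf_{K\to\infty}\sqrt K\,(V-V_K)\ge C_*T|\partial D|$.
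\item[(ii)] There is $\eps_0>0$ with the following property. If $0<\eps<\eps_0$ and an admissible $u$ satisfies $V-J(u)<\eps T|\partial D|$, then for every $q\ge1$
$$\E\int_Qu^q\ge\tfrac12\,20^{-q}\,T|\partial D|\,\eps^{1-2q}.$$
\end{itemize}
\end{theorem}

\dproof
(i) Let $u\le K=\eps^{-2}$, and put $\mu=g'(0)/(\eps U'(0))$. Integrating \eqref{ode} twice and using Gronwall's lemma, we get $g(r)\le g'(0)\sinh(kr)/k$ with $k^2=2K+C$. Hence
$$(\bar ug)(\eps x)\le(1+C\eps^2)\mu U(x),\qquad0<x<x_*.$$
Convexity in $\log\mu$ gives $\varphi_-(\mu U)\ge\varphi(U)-(1-U)\log\mu$ on this interval. By \eqref{U}, the right side of \eqref{reduce} is therefore at least
$$\eps\Big(\tfrac12U'(0)\mu+\int_0^{x_*}\big[\varphi(U)-(1-U)\log\mu\big]dx\Big)-o(\eps)
=\eps\Big(C_*+\tfrac12U'(0)\varphi(\mu)\Big)-o(\eps).$$
Since $\varphi\ge0$, this proves (i).

(ii) By \eqref{trunc} we may assume that $u$ is bounded. From \eqref{reduce}, $g'(0)\le(2+o(1))\eps$. Suppose that $\int_0^\eps r\bar u\,dr\le1/20$. By \eqref{ode} and Gronwall's lemma, for $r\le\eps$,
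$$\frac{g(r)}r\le g'(0)\exp\int_0^rs(2\bar u+C)\,ds\le(2e^{1/10}+o(1))\eps.$$
Thus $\eps^{-1}\int_0^\eps\bar ug\le1/8$ for small $\eps$. As $\varphi_-$ is convex and nonincreasing,
$$\int_0^\eps\varphi_-(\bar ug)\,dr\ge\eps\varphi(1/8)>1.2\,\eps,$$
which contradicts \eqref{reduce}. Consequently $\eps^{-1}\int_0^\eps\bar u\ge1/(20\eps^2)$. Jensen's inequality and $j\ge\frac12$ finish the proof.
\fproof

\subsection{Application to square integrable harvesting rates}

\begin{corollary}
Under Assumption \ref{As}, every predictable $u\ge0$ in $L^2(\Omega\times Q)$ satisfies
$$V-J(u)\ge\kappa\,\big(1+\|u\|_{L^2(\Omega\times Q)}\big)^{-2/3}.$$
No integrable rate attains $V$.
\end{corollary}

\dproof
Apply Theorem \ref{lower}(ii) with $q=2$, and then with $q=1$.
\fproof

Since bounded rates approach $V$, the optimal control postulated in \cite[Theorem 2.4]{DOS} does not exist in this setting when all nonnegative square integrable rates are allowed. Theorem \ref{budget} shows that the exponent $2/3$ is exact. The lower bounds apply in particular to controls adapted to a subfiltration, with $V$ still the full-information value.

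\section{Sharpness of the lower bounds}

\subsection{Harvesting rates with an integral constraint}

\begin{theorem}\label{budget}
Let Assumption \ref{As} hold and let $q>1$. There are $c_q,C_q>0$, depending on $q$ and the data, such that for all large $B$
$$c_qB^{-1/(2q-1)}\le V-V_{q,B}\le C_qB^{-1/(2q-1)}.$$
\end{theorem}

\dproof
The lower bound follows from Theorem \ref{lower}(ii). For the upper bound fix $\frac12<\beta<1-\frac1{2q}$, and use Lemma \ref{delay} with
$$\psi=\min(\rho,\eps^\beta\rho^{1-\beta}),\qquad k=\max(\psi,\eps)^{-2},\qquad\eta=\eps^2.$$
We have $\int\varphi(k\psi^2)=\int_{\rho<\eps}\varphi(\rho^2/\eps^2)=O(\eps)$. Since $2\beta>1$, the other terms of \eqref{picone} are also $O(\eps)$. Since $2q(1-\beta)>1$, we have $\int_Dk^q=O(\eps^{1-2q})$. Take $\eps$ to be a suitable multiple of $B^{-1/(2q-1)}$.
\fproof

\subsection{Bounded harvesting rates}

To attain $C_*$ we need a finer construction. Let $K=\eps^{-2}$ and $n\ge1$. Take $R$ and $h^1$ from Lemma \ref{delay}, with
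$$\psi=\min(\rho/n,\eps),\qquad k=\max(\psi,\eps/n^2)^{-2},\qquad\eta=\eps^2.$$
Then $K\le k\le n^4K$, and $k=K$ on $\{\rho\ge n\eps\}$. Also $k\psi^2=\min(1,n\rho/\eps)^2$. By \eqref{VI} and \eqref{picone},
\begin{equation}\label{small}
\E\int_Q\varphi(ph^1)\le V-I(h^1)\le C\eps/n+C\eps^2\log(1/\eps).
\end{equation}

We now impose the cap. Put $f=(1-\eta)b\,\E[MZ^*]/M$, so that $0\le f\le C\Gamma\rho$. Solve the pathwise Lipschitz equation
$$L\tilde Z=-h+f,\qquad h=\min(h^1,K\tilde Z),\qquad\tilde Z(0)=y_0,\qquad\tilde Z|_\Sigma=0.$$
Subtracting the equations for $Z^*$ and $R$, and using \eqref{Zh}, we find
\begin{equation}\label{order}
\tilde Z=(1-\eta)Z^*+R+G(h^1-h)\le(1-\eta)Z^*+\cT\big(R+G(h^1-h)\big)=Z^h.
\end{equation}
Hence $u=h/Z^h$ is a rate bounded by $K$, and $A(h)\ge A(h^1)$. To estimate its loss, we compare $\tilde Z$ with $U$ after magnifying the boundary. Write $\R^d_+=\{y:y_d>0\}$.

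\begin{lemma}\label{liouville}
Let $0\le Y^*\le Y$ be continuous on $(-\infty,0)\times\overline{\R^d_+}$ and vanish for $y_d=0$. If $LY^*=-1$, then $Y^*\ge y_d^2$. If in addition $LY=-\min(1,Y)$, then $Y\ge U(y_d)$.
\end{lemma}

\dproof
The function $e(s,x)=\int_0^s{\rm erf}(x/\sqrt{2\tau})\,d\tau$ solves $Le=1$ on the half-line and vanishes at $x=0$. From $e_{xx}=2e_s-2$ we get
$$e(s,x)=x\sqrt{8s/\pi}-x^2+O(x^3/\sqrt s).$$
Fix $t_1<0$. For $t_1<t<0$, the function $H=Y^*+e(t-t_1,y_d)$ is nonnegative and caloric, and its odd extension in $y_d$ is smooth. Therefore
$$w(t,y',\xi)=H(t,y',|\xi|)/|\xi|,\qquad y'\in\R^{d-1},\ \xi\in\R^3,$$
is a nonnegative caloric function on $(t_1,0)\times\R^{d+2}$. Put $s=t-t_1$. By (F5), $e^{|\xi|^2/2s}w$ is convex in $\xi$. It is even, so it is smallest at $\xi=0$. There it is at least $\sqrt{8s/\pi}$, because $Y^*\ge0$. Thus
$$Y^*(t,y)\ge y_d\sqrt{8s/\pi}\;e^{-y_d^2/2s}-e(s,y_d).$$
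The right side tends to $y_d^2$ as $t_1\to-\infty$.

For the second assertion, $(U(y_d)-Y)^+$ is subcaloric, because $\min(1,\cdot)$ is nondecreasing. It vanishes on the boundary and is at most $U(y_d)-y_d^2\le1$. The maximum principle bounds it by ${\rm erf}(y_d/\sqrt{2s})$ for every $s>0$, so it is zero.
\fproof

\begin{lemma}\label{blow}
Let $\eps\to0$, with any choice of $n=n(\eps)$, and put $X_\eps(x)=\eps^{-2}p_0\tilde Z_{\eps x}$. Then $(x^2-X_\eps)^+\to0$ locally in measure on $\Omega\times\Sigma\times(0,\infty)$. If $n(\eps)\to\infty$, the same is true of $(U(x)-X_\eps)^+$.
\end{lemma}

\dproof
It suffices to prove almost everywhere convergence along a subsequence of any given sequence. Choose orthogonal matrices $O_z$, measurably in $z$, with $O_ze_d=\n(z)$. For $(t,z)\in\Sigma$ and a field $F$, extended by zero outside $Q$, write
$$F^\eps(s,y)=F(t+\eps^2s,z+\eps O_zy).$$

\step{I. Convergence of the catch.}
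For compact $S\subset\R\times\R^d_+$, Fubini's theorem gives
\begin{equation}\label{fub}
\Big\langle\int_S|F^\eps|\Big\rangle\le\frac{C_S}\eps\,\E\int_{Q\cap\{\rho<C_S\eps\}}|F|.
\end{equation}
Approximate $v_0$ in $L^1(\Omega\times\Sigma)$ by bounded fields continuous in $(t,z)$. Then \eqref{conv} and \eqref{fub} show that $v^\eps\to v_0(t,z)$ in $L^1(\Omega\times\Sigma\times S)$. Along a subsequence, $p_0(h^*)^\eps\to1$ almost everywhere. If $n\to\infty$, then by \eqref{small} and \eqref{fub} we can also arrange $p_0(h^1)^\eps\to1$ almost everywhere.

We must exclude concentration of $(h^*)^\eps$. Choose a compact box $S'\subset\R\times\R^d_+$ strictly later than $S$, and let $\xi_\eps$ be the mean of $v^\eps$ on $S'$. For small $\eps$ the domains $D_\eps=\eps^{-1}O_z^{-1}(D-z)$ contain a fixed open ball which contains the spatial projections of $S$ and $S'$. Use \eqref{super} with $k=\eps^{-2}$, and bound the heat kernel below by that of this ball. For small $\eps$ we get
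$$v^\eps\ge\kappa_S\inf_{0\le\tau\le T}\E[\xi_\eps\mid\mathcal F_\tau]\qquad\text{almost everywhere on }S.$$
By Doob's maximal inequality, along a further subsequence the infimum converges for almost every $(\omega,t,z)$ to $\inf_\tau\E[v_0(t,z)\mid\mathcal F_\tau]$. This limit is positive, since a martingale with strictly positive terminal value has strictly positive infimum. A diagonal argument now shows that, for almost every $(\omega,t,z)$, the convergence $p_0(h^*)^\eps\to1$ is locally bounded on $\R\times\R^d_+$.

\step{II. Convergence of the state.}
Fix such a point $(\omega,t,z)$, and put
$$Y_\eps=\eps^{-2}p_0\tilde Z^\eps,\qquad Y^*_\eps=(1-\eta)\eps^{-2}p_0(Z^*)^\eps.$$
By \eqref{order}, $0\le Y_\eps^*\le Y_\eps$. In $D_\eps$,
$$LY_\eps=-\min\big(p_0(h^1)^\eps,Y_\eps\big)+p_0f^\eps,\qquad LY^*_\eps=-(1-\eta)p_0(h^*)^\eps+p_0f^\eps,$$
and $0\le p_0f^\eps\to0$ uniformly on bounded sets.

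Fix $x>0$. Pass to a subsequence along which $X_\eps(x)=Y_\eps(0,xe_d)$ tends to its lower limit, which we may assume finite. On the cylinder $[-\ell^2,0]\times(D_\eps\cap\{|y|<\ell\})$, let $H_\eps$ be the caloric function with the same parabolic boundary values as $Y_\eps$. Comparison gives $e^{-\ell^2}H_\eps\le Y_\eps\le H_\eps+o(1)$. By (F4), on every bounded set on which $s$ is negative and bounded away from $0$,
$$Y_\eps\le C'\,{\rm dist}(y,\partial D_\eps)+o(1),$$
with $C'$ independent of $\eps$.

By interior parabolic estimates, a subsequence of $Y_\eps$ converges locally uniformly in $(-\infty,0)\times\R^d_+$ to some $Y$. We may also assume that $Y^*_\eps$ converges locally weakly to some $Y^*$. By Step I, $LY^*=-1$, so $Y^*$ is smooth in the interior. If $n\to\infty$, we also have $LY=-\min(1,Y)$. The last display shows that both limits vanish continuously on the boundary. Lemma \ref{liouville} gives $Y\ge y_d^2$, and $Y\ge U(y_d)$ if $n\to\infty$.

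Finally, $(L+1)Y_\eps\ge0$. Let $P'$ be the Dirichlet semigroup of a small ball around $xe_d$. Then $Y_\eps(0,xe_d)\ge e^{-s}P'_sY_\eps(-s,\cdot)(xe_d)$. Let $\eps\to0$ and then $s\to0$ to conclude.
\fproof

\begin{theorem}[Weyl-type law for the cost of bounded effort]\label{weyl}
Under Assumption \ref{As},
$$\lim_{K\to\infty}\sqrt K\,(V-V_K)=\frac{T|\partial D|}{\sqrt2}\int_0^{s_*}s\coth s\,ds,\qquad s_*\tanh s_*=1.$$
\end{theorem}

\dproof
In view of Theorem \ref{lower}(i), only the upper bound remains. For the rate constructed above,
$$V-J(u)\le V-I(h^1)+\E\int_Q\Theta,\qquad\Theta=\log^+\frac{h^1}{K\tilde Z}.$$
Since $\tilde Z\ge R$, we have $\Theta\le\log(k/K)\le4\log n\cdot\one_{\rho<n\eps}$. Fix $\gamma>1$. At distance $\eps x$ from the boundary, with $x<n$,
$$\Theta\le\log^+\frac{ph^1}\gamma+\Xi_\eps(x),\qquad\Xi_\eps(x):=\min\Big\{4\log n,\ \log^+\frac{\gamma p_0}{p_{\eps x}X_\eps(x)}\Big\}.$$
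The first term is at most $C_\gamma\varphi(ph^1)$. If $n\to\infty$ and $n\eps\to0$, then \eqref{small} gives
\begin{equation}\label{last}
\frac{V-J(u)}{\eps|\Sigma|}\le(1+o(1))\int_0^n\av{\Xi_\eps}\,dx+o(1).
\end{equation}

Put $d_\gamma(x)=\log^+(\gamma/x^2)$, which is integrable on $(0,\infty)$. For each fixed $n$, Lemma \ref{trace}, the first part of Lemma \ref{blow} and bounded convergence give
$$\int_0^n\av{(\Xi_\eps-d_\gamma)^+}\,dx\to0.$$
Choose $n(\eps)\to\infty$ so slowly that this remains true and $n\eps\to0$. The second part of Lemma \ref{blow}, and dominated convergence applied to $\Xi_\eps\wedge d_\gamma$, now give
$$\limsup_{\eps\to0}\int_0^n\av{\Xi_\eps}\,dx\le\int_0^\infty\log^+\frac\gamma{U(x)}\,dx.$$
By \eqref{last}, this integral bounds $\limsup\sqrt K(V-V_K)/|\Sigma|$. By \eqref{U}, it tends to $C_*$ as $\gamma\downarrow1$.
\fproof

We do not know whether the law holds in every smooth domain, for noise coefficients depending on $(t,x)$, or for the value under partial information.

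\appendix
\section{Some results on the heat equation}

We list the deterministic facts used above. See \cite{Lie} for the general theory.

\medskip\noindent\textbf{(F1)} Let $k\ge0$ and $f$ be bounded, and let $w_0\in C^2(\bar D)$ vanish on $\partial D$. The solution of $(L+k)w=f$, $w(0)=w_0$, $w|_\Sigma=0$ has $\partial_tw$ and $D^2w$ in every Lebesgue space on $Q$ of finite exponent. Its gradient is H\"older continuous on $\bar Q$. Each of these norms is at most a constant times $\|f\|_\infty+\|w_0\|_{C^2}$, and the constant depends on $k$ only through $\|k\|_\infty$.

\medskip\noindent\textbf{(F2)} For $0\le t,\delta\le T$, small $\eps$ and $\alpha\in C^2(\bar D)$,
$$\kappa\rho\le P_t\rho\le C\rho,\qquad G1\le C\rho,\qquad G\one_{\rho<\eps}\le C\eps\rho,\qquad\int_D\rho\,|P_\delta\alpha-\alpha|\le C\delta.$$
The first bound holds because the principal Dirichlet eigenfunction $\phi$ is comparable to $\rho$. The second follows from (F1), and the third from the barrier $\eps^2(1-e^{-\phi/\eps})$. For the last, It\^o's formula gives $|P_\delta\alpha-\alpha|\le C\delta+C(1-P_\delta1)$, which one integrates against $\phi$.

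\medskip\noindent\textbf{(F3)} Let $X$ be a Brownian motion started at $x$, with exit time $\tau$ from $D$. For bounded $g$ on $\Sigma$, put $\Pi g(t,x)=E_x[g(t+\tau,X_\tau);\,t+\tau<T]$. For bounded $f$, Green's formula gives $\int_Qf\,\Pi g=\frac12\int_\Sigma g\,\partial_\n Gf$. Moreover,
$$\eps^{-1}\int_0^\eps\|(\Pi g)_r-g\|_{L^1(\Sigma)}\,dr\to0.$$
This is clear for continuous $g$. It extends by density, since Green's formula and (F2) give $\eps^{-1}\int_{\rho<\eps}\Pi|g|\le C\|g\|_{L^1(\Sigma)}$.

\medskip\noindent\textbf{(F4)} Let $D_\eps$ be as in the proof of Lemma \ref{blow}. Given $x>0$ and $a>1$, there are $\ell$ and $C'$ such that the following holds for small $\eps$. If $H\ge0$ is caloric on $(-\ell^2,0]\times(D_\eps\cap\{|y|<\ell\})$ and vanishes continuously on $\partial D_\eps$, then
$$H(s,y)\le C'\,{\rm dist}(y,\partial D_\eps)\,H(0,xe_d),\qquad-a\le s\le-1/a,\quad|y|\le a.$$
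This combines the parabolic Harnack inequality, the Carleson estimate in Lipschitz cylinders \cite{Sal}, and an exterior ball barrier.

\medskip\noindent\textbf{(F5)} (Widder's theorem; see \cite{Aro}.) A nonnegative caloric function on $(t_1,t_2)\times\R^m$ is, at time $t$, the convolution of a fixed positive measure with the Gaussian density of covariance $(t-t_1){\rm Id}$.

\begin{thebibliography}{99}

\bibitem{AHMO} N. Agram, A. Hilbert, K. Makhlouf and B. {\O}ksendal, SPDEs with space interactions and application to population modelling, arXiv:1807.07303.

\bibitem{Aro} D. G. Aronson, Non-negative solutions of linear parabolic equations, \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968), 607--694.

\bibitem{BCS} A. Bressan, G. M. Coclite and W. Shen, A multidimensional optimal-harvesting problem with measure-valued solutions, \emph{SIAM J. Control Optim.} 51 (2013), 1186--1202.

\bibitem{CFG} A. Calvia, S. Federico and F. Gozzi, State constrained control problems in Banach lattices and applications, arXiv:2009.11268.

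\bibitem{CG} G. M. Coclite and M. Garavello, A time-dependent optimal harvesting problem with measure-valued solutions, \emph{SIAM J. Control Optim.} 55 (2017).

\bibitem{Doob} J. L. Doob, \emph{Classical Potential Theory and Its Probabilistic Counterpart}, Springer, 1984.

\bibitem{DOS} R. Dumitrescu, B. {\O}ksendal and A. Sulem, Stochastic control of mean-field SPDEs with jumps, arXiv:1704.03430.

\bibitem{EMS} E. Ekstr\"om, D. Mata and H. Saarinen, Resource extraction from a stochastic population with harvesting quotas, arXiv:2608.17778.

\bibitem{Kom} J. Koml\'os, A generalization of a problem of Steinhaus, \emph{Acta Math. Acad. Sci. Hungar.} 18 (1967), 217--229.

\bibitem{Lie} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem{Neu} M. G. Neubert, Marine reserves and optimal harvesting, \emph{Ecology Letters} 6 (2003), 843--849.

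\bibitem{Ric} C. Ricci, A non-invariance result for the spatial AK model, arXiv:2311.06811.

\bibitem{Sal} S. Salsa, Some properties of nonnegative solutions of parabolic differential operators, \emph{Ann. Mat. Pura Appl.} 128 (1981), 193--206.

\bibitem{SS} J. B. Spille and W. Stannat, Pontryagin maximum principle for McKean--Vlasov stochastic reaction-diffusion equations, arXiv:2507.16288.

\bibitem{TM} M. Tang and Q. Meng, Forward and backward mean-field stochastic partial differential equation and optimal control, arXiv:1610.02486.

\end{thebibliography}

\end{document}
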